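# Caching in Combination Networks: Delivery Within a Factor 14/3 of Optimal, and Asymptotically Optimal under Uncoded Placement with Many Relays per User

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a combination network, a server with $N$ files reaches $K=\binom Hr$ users through $H$ relays. Each user caches $M$ files and listens to its own set of $r$ relays. Wan, Ji, Piantanida and Tuninetti gave a delivery scheme for the Maddah-Ali–Niesen placement and computed its max link-load for $r=2$. This paper keeps that placement and gives a delivery scheme with an explicit load for every $r\ge2$. For all $H,r,N,M$, this load is within a factor $14/3$ of the optimum over all schemes. Among schemes with uncoded placement, it is within a factor $1+O(\log r/r)$ of the optimum, uniformly in $H,N,M$. This determines the optimal load under uncoded placement, including its leading constant, as $r\to\infty$. For $r=2$ and $M>0$, a second scheme with decentralized placement achieves the load $\sqrt{N/M}-1$ for every $H$. All results allow the file size to grow without bound.

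## I. Introduction

Caches let users receive part of a file before they request it. In the *placement phase* the caches are filled while the demands are unknown. In the *delivery phase* the server sends what is still needed. A placement is *uncoded* when the caches hold plain copies of library bits, and *decentralized* when the users fill them independently.

For a single shared link, Maddah-Ali and Niesen introduced a centralized scheme (cMAN) [1] and a decentralized scheme (dMAN) [2], whose multicast messages serve many users at once. Once redundant messages are dropped, cMAN is optimal under uncoded placement [3], [4] and within a factor $2.00884$ of optimal in general [5].

A *combination network* puts $H$ relays between the server and the users, with one user for each $r$-subset of relays. Ji et al. [6] studied routing, and spreading the cMAN messages over the relays with an MDS code. The schemes in [7], [8] run a separate shared-link scheme through each relay. The work [9] eliminates interference across relays when $M=N/K$. For $N\ge K$, it also proves optimality under uncoded placement when $r=H-1$, and when $H\le2r$ and $M\le N/K$.

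Our starting point is the Separate Relay Decoding delivery Scheme (SRDS) of Wan, Ji, Piantanida and Tuninetti [10]. It uses cMAN placement, and [10, Theorem 1] gives its load for $r=2$. Later work introduced coded placements adapted to the topology [11], [12] and schemes with small subpacketization [13], [14]. The schemes in [11], [13] are optimal for very large caches, and the question of a constant gap in general was raised in [12].

For $r=2$, $N\ge K$, $H\to\infty$ and small $M/N$, the best published load we know of is about $N/(4M)$ [11], while the cut-set bound has order $\sqrt{N/M}$. *This paper comes close to the cut-set bound by using the messages of some relays as side information for decoding the message of another.*

**Contributions and Paper Organization.** Section II gives the model. Section III presents a delivery scheme for cMAN placement and its load for every $r\ge2$ (Theorem 1). This load is within $14/3$ of the unrestricted optimum, and within $1+O(\log r/r)$ of the optimum under uncoded placement (Theorem 2).

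Section IV gives a second scheme, designed for decentralized placement (Theorem 3). It also applies to cMAN placement. For $r=2$, fixed $M/N\in(0,1)$ and $H\to\infty$, it lowers the load of [10, Theorem 1] by a factor of at least $(1+\sqrt{N/M})/2$. The proofs are in the appendices.

Several ingredients come from earlier work. The first scheme is a noncommutative analogue of the multi-access scheme in [15], with relay messages in place of caches. Letter-deleting derivations and Lyndon bases are classical [16]. The second scheme was inspired by the amortized conditional disclosure of secrets of Applebaum and Arkis [17]. Our lower bounds combine the cut-set argument of [6] with the shared-link converses of [4], [5], [18].

## II. System Model and Some Known Results

We write $[n]=\{1,\dots,n\}$, $[0:n]=\{0,\dots,n\}$ and $q^+=\max\{q,0\}$. For real $x$, let $\binom xr=x(x-1)\cdots(x-r+1)/r!$. Throughout, $2\le r\le H$, $0\le M<N$, and
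$$\mu=M/N,\qquad \ell=1-\mu .$$

### A. System Model

The server holds $N$ independent uniform files $F_1,\dots,F_N$ of $B$ bits each, and has an error-free link to each relay. User $k\in[K]$ has error-free links from the relays in $\mathcal H_k$, where the sets $\mathcal H_k$ run over all $r$-subsets of $[H]$. Let $\mathcal U_h=\{k:h\in\mathcal H_k\}$. Each user stores $MB$ bits, and the relays store nothing.

The demands $d_1,\dots,d_K$ become known to all nodes after placement. User $k$ must decode $F_{d_k}$ with error probability tending to zero as $B\to\infty$. The *max link-load* is the largest number of bits on a link, over all demands, divided by $B$. Its infimum is $R^\star$, and its infimum under uncoded placement is $R^\star_{\rm u}$. We call a load achievable if it can be approached arbitrarily closely. Routing achieves $K\ell/H$.

### B. MAN Caching Schemes in Shared-Link Networks

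For integer $t=K\mu$, cMAN splits each file into equal subfiles $F_{i,\mathcal W}$ with $\mathcal W\subseteq[K]$ and $|\mathcal W|=t$. The users in $\mathcal W$ cache $F_{i,\mathcal W}$. User $k$ can decode its file once it knows the messages
$$W_{\mathcal J}=\bigoplus_{j\in\mathcal J}F_{d_j,\mathcal J\setminus\{j\}},\qquad |\mathcal J|=t+1,\quad k\in\mathcal J .$$
In dMAN each user caches a random fraction $\mu$ of each file. All nonempty sets $\mathcal J$ then occur, and with high probability
$$|W_{\mathcal J}|=\frac{\ell}{\mu}\,\mu^{|\mathcal J|}\ell^{K-|\mathcal J|}B+o(B). \tag{1}$$

Let $\Lambda_n$ be the optimal worst-case load of a shared link with $n$ users under uncoded placement. By [4, Corollary 1], at $M=tN/n$ with $t\in[0:n]$,
$$\Lambda_n=\frac{\binom n{t+1}-\binom{n-\min\{n,N\}}{t+1}}{\binom nt}=\sum_{j=1}^{\min\{n,N\}}\frac{\binom{n-j}t}{\binom nt}. \tag{2}$$
As a function of $M$, it is convex, and linear between these points. The scheme achieving (2) broadcasts some of the $W_{\mathcal J}$, and each remaining one is an XOR of those broadcast [4, Lemma 1]. We write $\Lambda=\Lambda_K$. Thus $\Lambda=\frac{K-t}{t+1}$ when $N\ge K$ and $t=K\mu$ is an integer.

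Let $\Lambda_n^\star$ be the shared-link optimum with arbitrary placement. Then $\Lambda_n\le2.00884\,\Lambda_n^\star$ [5], and [18, Theorem 1] gives
$$\Lambda_n^\star\ge\sum_{j=1}^{s}\Big(1-\frac{jM}{N-j+1}\Big),\qquad s\in[\min\{n,N\}]. \tag{3}$$
The proof of (3) in [18] covers vanishing error by the usual use of Fano's inequality.

### C. Cut-Set Bound

The messages sent to any $y$ relays form a valid shared-link broadcast for the $\binom yr$ users attached only to them. Hence
$$R^\star_{\rm u}\ge R_{\rm cut}:=\max_{y\in\{r,\dots,H\}}\frac{\Lambda_{\binom yr}}{y},\qquad R^\star\ge\max_{y\in\{r,\dots,H\}}\frac{\Lambda^\star_{\binom yr}}{y}. \tag{4}$$

## III. Novel Achievable Delivery Scheme

Each relay message has two layers. The first holds a small fraction of every multicast message. The second is a coded transmission that a user decodes with the first layers of its relays.

### A. Example for $r=2$

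Let $N\ge K$, label users by pairs of relays, and fix $a\in[0:H-2]$.

*Step 1 [Message partition].* Split every $W_{\mathcal J}$ into equal pieces indexed by the $a$-subsets $\mathcal A\subseteq[H]$. Collect the pieces with index $\mathcal A$ that user $\{h,v\}$ needs, and divide them into two halves $Y^h_{\{h,v\},\mathcal A}$ and $Y^v_{\{h,v\},\mathcal A}$.

*Step 2 [Multicast message generation].* For each relay $h$ and each $(a+1)$-subset $\mathcal T\subseteq[H]\setminus\{h\}$, form $\bigoplus_{v\in\mathcal T}Y^h_{\{h,v\},\mathcal T\setminus\{v\}}$.

*Step 3 [Delivery].* Relay $h$ receives its sums from Step 2 and all pieces whose index contains $h$.

If $v\in\mathcal T$, user $\{h,v\}$ obtains every unwanted term of the sum from relay $v$. So every user decodes, and the load is
$$\frac aH\Lambda+\frac{(H-a)(H-a-1)}{2H(a+1)}\,\ell .$$
For $H=100$, $N=K=4950$, $M=99$ and $a=9$, this is below $8.38$. With the same placement, SRDS needs more than $12.2$, by (10) below.

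### B. General Scheme

For larger $r$, we use operators that do not commute. A user can then extract a different piece of data for each order in which it applies them.

Let $t=K\mu$ be an integer. A *block* consists of the bits at one position of all the messages broadcast in the scheme achieving (2). After zero padding, a block has $L=\Lambda\binom Kt$ bits. Each user needs $L'=\binom{K-1}t=\ell\binom Kt$ linear functions of each block, and these functions are the same for all blocks.

Fix a real $x>r$, put $z=1/x$, and fix positive integers $\lambda\ge r$, $D$ and $T$. Let $P$ be the commutative polynomial ring over $\mathbb F_2$ with one variable $\xi_\sigma$ for each word $\sigma$ over $[H]$ of length $1\le|\sigma|\le\lambda$. Give $\xi_\sigma$ degree $|\sigma|$, and set $\xi_\varnothing=1$. Let $P_j$ be the homogeneous part of degree $j$ and $p_j=\dim P_j$, with $p_{-1}=0$.

For $v\in[H]$, let $\partial_v$ be the derivation of $P$, that is, the linear map obeying the product rule, defined by
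$$\partial_v\xi_\sigma=\begin{cases}\xi_\tau&\text{if }\sigma=v\tau,\\0&\text{otherwise.}\end{cases}$$
It maps $P_j$ into $P_{j-1}$.

For $h\in\mathcal H_k$, let $\mathcal S_{k,h}$ be the set of words of length at most $\lambda$ whose set of letters is $\mathcal H_k$ or $\mathcal H_k\setminus\{h\}$. The number
$$G_\lambda=\sum_{h\in\mathcal H_k}\sum_{\sigma\in\mathcal S_{k,h}}z^{|\sigma|}$$
does not depend on $k$. Put $m_j=\lfloor Tz^j\rfloor$ and $c_i=\lceil L'Tz^i/G_\lambda\rceil$. The following steps deliver $\sum_{j=0}^Dm_jp_j$ blocks and are repeated as often as needed.

*Step 1 [Message partition].* For each $j\in[0:D]$, form $m_j$ groups of $p_j$ blocks. Regard a group as a vector in $P_j^L$, each block giving the coefficients of one monomial. We call the entries of these vectors *source polynomials*. Each user needs $L'm_j$ polynomials in $P_j$, all of them $\mathbb F_2$-linear combinations of source polynomials.

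*Step 2 [Multicast message generation].* A *slot* of user $k$ in degree $j$ is a triple $(h,\sigma,a)$ with $h\in\mathcal H_k$, $\sigma\in\mathcal S_{k,h}$ and $a\in[c_{j+|\sigma|}]$. There are at least $L'Tz^j\ge L'm_j$ such slots. Put the polynomials that user $k$ needs in distinct slots, and put zero in the others. Denote the content of a slot by $f^{j,a}_{k,h,\sigma}$, taken to be zero if $j\notin[0:D]$. For $h\in[H]$, $i\in[0:D+\lambda]$ and $a\in[c_i]$, form
$$w_h^{i,a}=\sum_{k\in\mathcal U_h}\sum_{\sigma\in\mathcal S_{k,h}}\xi_\sigma\,f^{\,i-|\sigma|,a}_{k,h,\sigma}\ \in P_i . \tag{5}$$

*Step 3 [Delivery].* Relay $h$ receives $\partial_hf$ for every source polynomial $f$, together with all $w_h^{i,a}$. It forwards everything to its users.

### C. Achievable Max Link-Load

The following theorems are proved in Appendices A and B.

**Theorem 1.** *For all $H\ge r\ge2$ and $0\le M<N$,*
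$$R^\star_{\rm u}\le R_1:=\min_{x\in\mathbb R,\ x\ge r}\ \frac1x\left(\Lambda+\ell\binom{x-1}{r}\right). \tag{6}$$
*The load $R_1$ is achievable with cMAN placement, using memory sharing if $K\mu$ is not an integer. For $r=2$,*
$$R_1=\sqrt{2\ell(\Lambda+\ell)}-\tfrac32\ell .$$

**Theorem 2.** *Let $g_r=\big(\frac r{r-1}\big)^2(r-1)^{2/r}$. For all $H\ge r\ge2$ and $0\le M<N$,*
$$R_{\rm cut}\le R^\star_{\rm u}\le R_1\le g_r\,R_{\rm cut}. \tag{7}$$
*If $x_0\ge r$ is the real solution of $\binom{x_0}r=\Lambda/\ell$, then, with an absolute implied constant,*
$$R^\star_{\rm u}=\Big(1+O\Big(\frac{\log r}r\Big)\Big)\frac{\Lambda}{x_0}. \tag{8}$$
*With no restriction on the placement,*
$$R^\star\le R_1\le\min\Big\{\frac{14}3,\ 2.00884\,g_r\Big\}R^\star . \tag{9}$$

For example, $g_2=4$, $g_{10}<1.92$ and $g_{100}<1.12$. Since $g_r\to1$, the cut-set bound under uncoded placement is asymptotically tight as $r\to\infty$, however $H$, $N$ and $M$ vary with $r$.

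### D. Numerical Evaluations

Let $r=2$. The load in [10, Theorem 1] equals $\frac{K\ell}H\,\mathbb E\big[1/(1+\max\{b_1,b_2\})\big]$. Here one user is fixed, a uniform $t$-subset of the other users is drawn, and $b_i$ counts its members attached to the $i$-th relay of the fixed user. With $m=(H-1)\mu$, we have $\mathbb Eb_i\le m$ and $\mathbb E(b_1-b_2)^2\le2m$. Jensen's inequality gives
$$R_{\rm SRDS}\ge\frac{(H-1)\ell}{2\big(1+m+\sqrt{m/2}\big)}. \tag{10}$$
For fixed $\mu>0$, the right side tends to $\ell/(2\mu)$ as $H\to\infty$. The loads in [6], [8] have the same limit, and that of [11, Theorem 1] tends to $(1-\mu^2)/(4\mu)$. The table gives rounded limiting loads for $N\ge K$, including the scheme of Section IV.

| $N/M$ | 4 | 16 | 100 | $10^4$ |
|---|---|---|---|---|
| [6], [8], and the bound (10) on SRDS | 1.5 | 7.5 | 49.5 | 4999.5 |
| Coded placement [11] | 0.94 | 3.98 | 25.0 | 2500.0 |
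| Theorem 1 | 1.25 | 4.06 | 12.6 | 139.9 |
| Theorem 3 | 1 | 3 | 9 | 99 |
| Lower bound on $R^\star$ from (3), (4) | 0.5 | 1.31 | 3.65 | 38.3 |

Our schemes do not win at every parameter point. In this limit, [11] is better than Theorem 3 exactly when $\mu>3-2\sqrt2$. In the small network with $H=4$, $N=6$ and $M=2$, SRDS achieves $7/15$, while $R_1\approx0.63$.

## IV. Extensions

### A. Decentralized Combination Networks

By (1), the dMAN message lengths follow a product distribution over the users. This allows the two layers to be merged into one. We write the message bits on a basis of a noncommutative algebra with one generator per relay. Each relay receives the values on the multiples of its generator, and each user reads the basis elements that contain a commutator of all its generators. Appendix C gives the details.

For $0<\nu<1$, let $z_r(\nu)$ be the unique $z\in(0,1/r)$ such that
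$$\prod_{i=1}^r(1-iz)^{(-1)^{r-i}\binom ri}=1-\nu . \tag{11}$$

**Theorem 3.** *Let $H\ge r\ge2$ and $0<M<N$.*

1. *With dMAN placement, the load $R_2:=z_r(\mu)\,\ell/\mu$ is achievable. For $r=2$,*
$$R_2=\sqrt{N/M}-1 .$$
2. *With cMAN placement and integer $t=K\mu$, the load*
$$\frac{K-t}{t+1}\cdot\frac{z_r(\nu)}{\Pr[\mathrm{Bin}(K,\nu)>t]}$$
*is achievable for every $\nu\in(0,1)$. In particular, cMAN placement achieves $R_2+o(1)$ as $H\to\infty$ with $r$ and $\mu$ fixed.*
3. *We have $\min\{R_2,\,K\ell/H\}\le2\cdot3^{1/3}(1+1/M)\,R^\star$. This factor is below $3$ when $M\ge25$.*

### B. General Relay Networks

Both constructions use only that the sets $\mathcal H_k$ are distinct and have size $r$. The loads in Theorem 1 and in parts 1 and 2 of Theorem 3 are therefore achievable in every two-hop network with this property, where $K$ is its number of users. The optimality statements are proved only for the full combination network.

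## V. Conclusions

With cMAN placement, the delivery scheme of Section III is within a factor $14/3$ of optimal in every combination network. As $r\to\infty$, it is asymptotically optimal under uncoded placement. We have not determined the exact optimum for fixed $r$. Both constructions need very long files, and we have not tried to reduce their subpacketization.

## Appendix A: Proof of Theorem 1

*Decoding.* For a word $\sigma=v_1\cdots v_m$, let $\partial_\sigma=\partial_{v_m}\circ\cdots\circ\partial_{v_1}$. Then $\partial_\sigma\xi_\tau=\xi_\rho$ if $\tau=\sigma\rho$, and $\partial_\sigma\xi_\tau=0$ if $\sigma$ is not a prefix of $\tau$.

Fix a user $k$. For each $v\in\mathcal H_k$, it receives $\partial_v$ of every source polynomial. By linearity it knows $\partial_vf$ for the content $f$ of every slot of every user. Applying further derivations, it knows $\partial_\rho f$ for every nonempty word $\rho$ over $\mathcal H_k$.

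Fix $h\in\mathcal H_k$ and one message (5), abbreviated as
$$w=\sum_{k'\in\mathcal U_h}\sum_{\tau\in\mathcal S_{k',h}}\xi_\tau f_{k',\tau}.$$
Let $\sigma\in\mathcal S_{k,h}$. The product rule gives
$$\partial_\sigma(\xi_\tau f)=\sum_{I\subseteq[|\sigma|]}(\partial_{\sigma_{I^c}}\xi_\tau)(\partial_{\sigma_I}f),$$
where $\sigma_I$ is the subword of $\sigma$ at the positions in $I$. User $k$ knows all terms with $I\neq\emptyset$. Subtracting them from $\partial_\sigma w$ leaves
$$\sum_{k'\in\mathcal U_h}\ \sum_{\rho:\ \sigma\rho\in\mathcal S_{k',h}}\xi_\rho f_{k',\sigma\rho}.$$

If $\sigma\rho\in\mathcal S_{k',h}$, then $\mathcal H_{k'}$ contains $h$ and every letter of $\sigma$. Thus $\mathcal H_{k'}\supseteq\mathcal H_k$, which forces $k'=k$. So the user knows
$$f_{k,\sigma}+\sum_{\rho\ne\varnothing:\ \sigma\rho\in\mathcal S_{k,h}}\xi_\rho f_{k,\sigma\rho}$$
for every $\sigma\in\mathcal S_{k,h}$. It recovers all $f_{k,\sigma}$ in order of decreasing $|\sigma|$. Doing this for every message of its relays, it recovers all its slots.

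*Load.* The number of bits per block on each link is
$$\frac{L\sum_{j=0}^Dm_jp_{j-1}+\sum_{i=0}^{D+\lambda}c_ip_i}{\sum_{j=0}^Dm_jp_j}.$$
The series $\sum_jp_jz^j=\prod_\sigma(1-z^{|\sigma|})^{-1}$ converges, because there are finitely many variables. Letting $T\to\infty$ and then $D\to\infty$, the ratio tends to $Lz+L'/G_\lambda$.

To evaluate $G_\lambda$ in the limit, split a word at the first occurrence of each of its letters. For $x=1/z>i$, this gives
$$\sum_{\sigma\text{ with letter set }[i]}z^{|\sigma|}=\frac{i!\,z^i}{\prod_{j=1}^i(1-jz)}=\binom{x-1}i^{-1}. \tag{12}$$
Since $\binom{x-1}r=\frac{x-r}r\binom{x-1}{r-1}$, it follows that
$$\lim_{\lambda\to\infty}G_\lambda=r\binom{x-1}{r-1}^{-1}+r\binom{x-1}r^{-1}=x\binom{x-1}r^{-1}.$$

There are $B/\binom Kt$ blocks, so the load $\big(\Lambda+\ell\binom{x-1}r\big)/x$ is achievable for every $x>r$. The case $x=r$ follows by continuity. For fixed $x$ this load is linear in $(\Lambda,\ell)$, so memory sharing extends it to all $M$.

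For $r=2$ the load is $\frac{\Lambda+\ell}x+\frac{\ell x}2-\frac{3\ell}2$. Its minimizer $x=\sqrt{2(\Lambda+\ell)/\ell}$ is at least $2$, because $\Lambda\ge\ell$. ∎

## Appendix B: Proof of Theorem 2

*Step 1 [Comparing shared links of different sizes].* Let $\varphi(q)=\sum_{j=0}^{N-1}q^j$. We show that
$$\ell\,\varphi\big((\ell-1/n)^+\big)\le\Lambda_n\le\sum_{j=1}^{\min\{n,N\}}\ell^j\le\ell\,\varphi(\ell). \tag{13}$$

If $t\sim\mathrm{Bin}(n,\mu)$, the $j$-th term of (2) has mean $\ell^j$. Convexity of $\Lambda_n$ gives the upper bound.

For the lower bound, fix a $t$-set $\mathcal W\subseteq[n]$ and put $q=1-t/n$. Draw users independently and uniformly. Let $Y$ be the number of distinct users seen before the first member of $\mathcal W$, with $Y=n$ if $t=0$. The order of first appearances is uniform, so (2) equals $\mathbb E\min\{N,Y\}$.

Consider the event that the first $j$ draws avoid $\mathcal W$ and the $j$-th differs from all earlier ones. It has probability $q\big((q-1/n)^+\big)^{j-1}$, and it occurs for at most $\min\{N,Y\}$ indices $j\in[N]$. This proves the lower bound at integer $t$. The function $q\,\varphi((q-1/n)^+)$ is convex on $[0,1]$, so the bound also holds between these points.

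Put $\kappa=\Lambda/\ell$. By (13), $1\le\kappa\le K$. Comparing coefficients shows that $0\le\varphi'\le\varphi^2$ on $[0,1]$, so $1/\varphi$ is $1$-Lipschitz there. Hence
$$\frac{\ell}{\Lambda_n}\le\frac1{\varphi(\ell)}+\frac1n\le\frac1\kappa+\frac1n,\qquad\text{that is,}\qquad\Lambda_n\ge\frac{\Lambda}{1+\kappa/n}. \tag{14}$$

*Step 2 [Uncoded placement].* Let $y\ge r$ be the least integer with $\binom yr\ge(r-1)\kappa$. If $y\le H$, apply (14) with $n=\binom yr$. If $y>H$, use $R_{\rm cut}\ge\Lambda/H$. In both cases,
$$R_{\rm cut}\ge\frac{r-1}r\cdot\frac\Lambda y . \tag{15}$$

Let $\theta=(r-1)^{-2/r}\le1$. If $\theta y\ge r$, take $x=\theta y$ in (6). Since $0\le\theta y-i\le\theta(y-i)$ for $i\in[r]$,
$$\binom{x-1}r\le\theta^r\binom{y-1}r\le\frac{\kappa}{r-1}.$$
If $\theta y<r$, take $x=r$, which gives $R_1\le\Lambda/r<\Lambda/(\theta y)$. In both cases,
$$R_1\le\frac r{r-1}\cdot\frac\Lambda{\theta y}. \tag{16}$$
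Together with (4) and Theorem 1, inequalities (15) and (16) prove (7).

For $c\ge1$ we have $\binom{cx_0}r\ge c^r\binom{x_0}r$. Therefore $x_0\le y\le(r-1)^{1/r}x_0+1$. As $x_0\ge r$, this gives $y/x_0=1+O(\log r/r)$, and (8) follows from (15) and (16).

*Step 3 [Arbitrary placement].* By (4) and [5], $R_{\rm cut}\le2.00884\,R^\star$. With (7), this gives the second factor in (9). It remains to prove the factor $14/3$.

Put
$$b=\frac{N+1}{M+1}>1,\qquad s=\lceil b\rceil-1 .$$
Then $s\in[N]$ and $b-1\le s<b$. We first show that
$$\Lambda\le\tfrac43\,\ell b. \tag{17}$$
For $M=0$ this holds because $\Lambda\le N<b$. Let $M>0$. From $e^M\ell^N\ge(1-\mu^2)^N\ge1-M^2/N$ and $M^2\le e^M-1$, we get
$$1-\ell^N\le(1+1/N)(1-e^{-M}).$$
Hence
$$\varphi(\ell)=\frac{1-\ell^N}\mu\le b\Big(1+\frac1M\Big)(1-e^{-M}).$$
The factor after $b$ is at most $4/3$ if and only if $(3-M)e^M\le3+3M$. This holds because
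$$(3-M)e^M=\sum_{j\ge0}\frac{(3-j)M^j}{j!}\le3+2M+M\Big(\frac M2-\frac{M^3}{24}\Big),$$
and the last bracket is at most $2/3$. Now (13) gives (17).

For $j\in[s]$,
$$1-\frac{jM}{N-j+1}=\frac{(M+1)(b-j)}{N-j+1}\ge\frac{(M+1)(b-j)}{N}=\ell\,\frac{b-j}{b-1}.$$
So for $n\le s$, the first $n$ terms of (3) sum to at least
$$\frac{\ell\,n(2b-1-n)}{2(b-1)}\ge\frac{\ell n}2 .$$
For $n=s$ they sum to at least $\ell b/2$, because
$$s(2b-1-s)-b(b-1)=(b-s)(s-b+1)\ge0 .$$

*Case 1: $K<s$.* The cut with all $H$ relays gives $R^\star\ge K\ell/(2H)$. Taking $x=H$ in (6) gives $R_1\le2K\ell/H\le4R^\star$.

*Case 2: $K\ge s$.* Now let $y\ge r$ be the least integer with $\binom yr\ge s$. Then $y\le H$, and
$$R^\star\ge\frac{\ell b}{2y},\qquad\binom{y-1}r\le s-1<b-1. \tag{18}$$
Taking $x=y$ in (6) and using (17) gives $R_1\le\frac{7\ell b}{3y}\le\frac{14}3R^\star$. ∎

## Appendix C: Proof of Theorem 3

We use three classical facts; see [16]. The first two hold over every field.

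- The free Lie algebra on $e_1,\dots,e_H$ has a basis $\{e_\sigma\}$ indexed by the Lyndon words over $[H]$, where $e_\sigma$ is a bracketing of the letters of $\sigma$.
- (Poincaré–Birkhoff–Witt.) The ordered monomials in an ordered basis of a Lie algebra form a basis of its enveloping algebra.
- (Witt's identity.) For $0\le z<1/i$, the product of $1-z^{|\sigma|}$ over all Lyndon words over $[i]$ equals $1-iz$.

*Step 1 [The function $z_r$].* Let $S_m=\sum_{i=1}^r(-1)^{r-i}\binom ri i^m$, the number of words of length $m\ge1$ with letter set $[r]$. The left side of (11) equals $e^{-\Phi(z)}$, where
$$\Phi(z)=\sum_{m\ge1}\frac{S_mz^m}m .$$
This function increases from $0$ to $\infty$ on $[0,1/r)$, so $z_r$ is well defined and continuous.

By Witt's identity and inclusion–exclusion, $e^{-\Phi(z)}$ is also the product of $1-z^{|\sigma|}$ over the Lyndon words with letter set exactly $[r]$. Fix $\nu\in(0,1)$ and $\lambda\ge r$. Choose $z\in(0,1)$ so that this product, restricted to $|\sigma|\le\lambda$, equals $1-\nu$. As $\lambda\to\infty$, this $z$ decreases to $z_r(\nu)$.

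*Step 2 [The code].* Work over $\mathbb F_2$. The free Lie algebra is graded by the number of occurrences of each letter. Hence the $e_\sigma$ with $|\sigma|>\lambda$ or with more than $r$ distinct letters span an ideal. Let $\mathfrak g$ be the quotient. Let $U=\bigoplus_jU_j$ be its enveloping algebra, graded by word length, and fix a basis of ordered monomials in the remaining $e_\sigma$.

Let $\mathfrak n_k\subseteq\mathfrak g$ be the span of the $e_\sigma$ with letter set $\mathcal H_k$. Bracketing with $e_h$ maps $\mathfrak n_k$ into itself if $h\in\mathcal H_k$, and to zero otherwise. So $\mathfrak n_k$ is an ideal of $\mathfrak g$, and therefore $U\mathfrak n_k\subseteq\mathfrak n_kU$. Each element of $\mathfrak n_k$ expands into products of the $e_h$ with $h\in\mathcal H_k$. Consequently,
$$U\mathfrak n_kU\subseteq\mathfrak n_kU\subseteq\sum_{h\in\mathcal H_k}e_hU. \tag{19}$$
The *type* of a basis monomial is the set of users $k$ such that one of its factors lies in $\mathfrak n_k$.

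Write one data bit on each basis monomial of degree $j$. This defines a linear map $\psi:U_j\to\mathbb F_2$. Send relay $h$ the bits $\psi(e_hu)$ for all basis monomials $u$ of degree $j-1$, and let it forward them. Taking the degree-$j$ part of (19) shows that user $k$ can compute the bit on every monomial whose type contains $k$.

Use $\lfloor Tz^j\rfloor$ separate copies of this code for each $j\ge0$. Let $\Pi=\sum_jz^j\dim U_j$, which is finite because $\mathfrak g$ has finite dimension. Each link carries at most $zT\Pi$ bits.

Give each basis monomial of degree $j$ the probability $z^j/\Pi$. The exponents of the different $e_\sigma$ are then independent, and that of $e_\sigma$ is zero with probability $1-z^{|\sigma|}$. By the choice of $z$, each user belongs to the type independently with probability $\nu$. As $T\to\infty$, the number of data positions of type $\mathcal J$ is therefore
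$$(1+o(1))\,T\Pi\,\nu^{|\mathcal J|}(1-\nu)^{K-|\mathcal J|}. \tag{20}$$
Unused positions are filled with zeros.

*Step 3 [Parts 1 and 2].* For dMAN, take $\nu=\mu$ and $T\Pi=(1+\varepsilon)B\ell/\mu$ with $\varepsilon>0$. By (1) and (20), for large $B$ each $W_{\mathcal J}$ fits in the positions of type $\mathcal J$ with high probability. Letting $\varepsilon\to0$ and $\lambda\to\infty$ gives the load $R_2$.

For $r=2$, equation (11) reads $z^2/(1-z)^2=\nu$. Thus $z_2(\mu)=\sqrt\mu/(1+\sqrt\mu)$ and $R_2=1/\sqrt\mu-1$.

For cMAN, share the positions of each type $\mathcal J'$ with $|\mathcal J'|>t$ equally among the messages $W_{\mathcal J}$ with $\mathcal J\subseteq\mathcal J'$. Every user in $\mathcal J$ can read the positions given to $W_{\mathcal J}$. By symmetry, all messages receive asymptotically equal shares of a total of
$$(1+o(1))\,T\Pi\,\Pr[\mathrm{Bin}(K,\nu)>t]$$
positions. Their total length is $\frac{K-t}{t+1}B$, which gives the stated load. For fixed $\nu>\mu$, the probability tends to $1$ as $K\to\infty$. Letting $\nu\downarrow\mu$ completes part 2.

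*Step 4 [Part 3].* Take $b$ and $s$ as in Appendix B. If $K<s$, then $K\ell/H\le2R^\star$ by Case 1. Otherwise take $y$ as in (18). Since $b\le1/\mu$, we have $\binom{y-1}r<\ell/\mu$.

Let $\gamma=3^{1/3}$, so that $\gamma^m\ge m$ for every positive integer $m$. We claim that $z_r(\mu)\le\gamma/y$. This is immediate if $\gamma/y\ge1/r$. Otherwise $y>r$, and (12) gives
$$\Phi(\gamma/y)\ge\sum_{m\ge1}S_my^{-m}=\binom{y-1}r^{-1}>\frac\mu\ell\ge-\ln(1-\mu)=\Phi(z_r(\mu)).$$
The claim follows because $\Phi$ is increasing. By (18),
$$\frac{R_2}{R^\star}\le\frac{2\gamma}{\mu b}=2\gamma\,\frac{N(M+1)}{M(N+1)}\le2\gamma\Big(1+\frac1M\Big).\qquad∎$$
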